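# Fixed versus Dynamic Importance Sampling in L-SVRG and L-Katyusha

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive samplers for variance-reduced methods try to track an oracle that minimizes the variance of the stochastic gradient at every iteration. We determine how much of the oracle's convergence guarantee requires a changing distribution. For every strongly convex average of $n$ smooth convex functions, there is one fixed distribution with which L-SVRG meets this guarantee up to a factor $n^{2/3}$ and a logarithm. The exponent is sharp: on some problems, L-SVRG needs $\Omega(n^{2/3}\kappa)$ iterations with every fixed distribution and $\tilde O(\kappa)$ with the oracle. The factor is also at most the rank of the components, so only the logarithm remains for linear models with arbitrary smooth convex losses. For quadratics the loss is $\pi/2$. The proof yields a sampler that changes only at snapshots. On linear models it uses only scalar loss evaluations, and it replaces the average smoothness constant in the rate of L-Katyusha by the largest trace of the Hessian, up to a logarithm.

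## 1 Introduction

Consider the finite-sum problem
$$
\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}
$$
where $f_i$ is convex and $L_i$-smooth, and $F$ is $\mu$-strongly convex with minimizer $x^\star$. L-SVRG and L-Katyusha (Kovalev et al., 2020) sample one component per iteration and correct its gradient using a snapshot $w^t$. With the distribution $p_i^{IS}\propto L_i$, they need $\tilde O(n+\bar L/\mu)$ and $\tilde O(n+\sqrt{n\bar L/\mu})$ iterations respectively, where $\bar L=\frac1n\sum_iL_i$ (Qian et al., 2021).

Zhao, Lyu and Kolar (2023) argue that the distribution should change with the iterates. Their ideal is the *oracle* $p^t_{\star,i}\propto\|\nabla f_i(x^t)-\nabla f_i(w^t)\|$, which they approximate by online learning. Their bounds contain the cumulative difference between the variance of the learned distribution and that of $p^{IS}$, and they leave this term unestimated.

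Two questions remain. First, an improvement over $p^{IS}$ need not come from changing the distribution, because another fixed distribution might do as well. How far is the *best* fixed distribution from the oracle? Second, can the oracle's guarantee be reached without a pass over the data at every iteration?

**Contributions.** Let $L_\star$ be the constant that replaces $\bar L$ under oracle sampling, defined in Section 2.

- One fixed distribution gives L-SVRG the complexity $\tilde O(n+\min\{r,n^{2/3}\}L_\star/\mu)$, where $r\le d$ is the rank of the components (Theorems 1 and 2).
- The exponent $2/3$ is optimal. The lower bound concerns the actual iterates of L-SVRG, and allows the distribution and stepsize to be tuned to the problem (Theorem 4).
- For quadratics, the largest ratio between the best fixed constant and the oracle's is exactly $\pi/2$ (Theorem 5).
- For linear models, an implementable sampler gives L-Katyusha the complexity $\tilde O(n+\sqrt{n\tau/\mu})$, where $\tau=\sup_x\operatorname{tr}\nabla^2F(x)\le\bar L$. No sampling rule has an expected smoothness constant below $2\tau/\pi$ (Theorem 3 and Corollary 6).

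**Related work.** Zhao and Zhang (2015), Needell et al. (2016) and Qian et al. (2021) analyze fixed distributions built from global constants. Jin et al. (2022) sharpen the accelerated rate to $\tilde O(n+\sum_i\sqrt{L_i/(n\mu)})$. Namkoong et al. (2017), Borsos et al. (2018) and El Hanchi and Stephens (2020) learn the distribution online. Shen et al. (2016) use all component gradients to choose it, and Stich et al. (2017) use bounds on their norms. The closest sampler to ours is that of Vainsencher et al. (2015), which uses the largest curvature of each loss in a region around the current point. We use secant curvatures, which can be much smaller and whose average is controlled by $L_\star$. For the logistic loss, such quadratic majorants go back to Jaakkola and Jordan (2000).

Replacing an input-dependent weighting by a fixed one is the subject of the factorization theorems of Grothendieck, Nikishin (1970) and Maurey (1974); see Pisier (2012). Theorem 5 is the classical "little Grothendieck" argument applied to sampling. The random sums in Theorem 1 are borrowed from the same theory. To our knowledge, the nonlinear statement and its exponent are new. Theorem 4 views the iterates as polynomials, as in Arjevani and Shamir (2016), and uses subharmonicity in the spirit of Herman (1983).

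**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\tilde O$ hides logarithmic factors. The Bregman divergence of $f_i$ is $D_i(y,x)=f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle$, and $D_F=\frac1n\sum_iD_i$. We write
$$
\delta_i(x,w)=\nabla f_i(x)-\nabla f_i(w),\qquad N(x,w)=\frac1n\sum_i\|\delta_i(x,w)\|,
$$
$$
M(x,w)=\langle\nabla F(x)-\nabla F(w),x-w\rangle=D_F(x,w)+D_F(w,x).
$$

**Organization of the paper.** Section 2 describes the algorithms. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

## 2 L-SVRG and L-Katyusha with secant sampling

At iteration $t$, both methods draw $i_t$ from a distribution $p^t$ and form
$$
g^t=\frac{\delta_{i_t}(x^t,w^t)}{np^t_{i_t}}+\nabla F(w^t).
$$

**Algorithm 1 (L-SVRG).** Choose a stepsize $\eta$ and set $w^0=x^0$. Repeat:

1. Set $x^{t+1}=x^t-\eta g^t$.
2. With probability $1/n$ set $w^{t+1}=x^t$. Otherwise keep the snapshot.

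**Algorithm 2 (L-Katyusha).** Choose $L$, and put $\sigma=\mu/L$, $\theta=\min\{\sqrt{n\sigma},1/2\}$ and $\eta=1/(3\theta)$. Set $z^0=v^0=w^0=x^0$. Repeat:

1. Set $x^t=\theta z^t+\frac12w^t+(\frac12-\theta)v^t$.
2. Set $z^{t+1}=(\eta\sigma x^t+z^t-\frac\eta Lg^t)/(1+\eta\sigma)$ and $v^{t+1}=x^t+\theta(z^{t+1}-z^t)$.
3. With probability $1/n$ set $w^{t+1}=v^t$. Otherwise keep the snapshot.

In either method, $T$ iterations cost $O(n+T)$ component gradients in expectation. Define
$$
V(p;x,w)=\frac1{n^2}\sum_i\frac{\|\delta_i(x,w)\|^2}{p_i},
$$
with $0/0=0$. If $V(p^t;x^t,w^t)$ is finite, then $g^t$ is unbiased and this quantity bounds its variance. The oracle minimizes $V$ over $p$, and the minimum is $N(x,w)^2$.

**The oracle constant.** Let $L_\star(w)$ be the least number such that
$$
N(x,w)^2\le L_\star(w)\,M(x,w)\qquad\text{for all }x.\tag{2}
$$
Put $L_\star=L_\star(x^\star)$ and $\mathcal L_\star=\sup_wL_\star(w)$. Cocoercivity gives $V(p^{IS};x,w)\le\bar LM(x,w)$, so $L_\star\le\mathcal L_\star\le\bar L$. Since $M\le N\|x-w\|$, we also have
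$$
N(x,w)\le L_\star(w)\|x-w\|,\qquad M(x,w)\le L_\star(w)\|x-w\|^2.\tag{3}
$$
In particular, $\mu\le L_\star$ and $F$ is $\mathcal L_\star$-smooth.

These constants limit every unbiased sampling rule. With snapshot $x^\star$, one L-SVRG step changes $\mathbb E\|x-x^\star\|^2$ by exactly $-2\eta M+\eta^2V$. Thus $2/L_\star$ is the largest stepsize at which some rule prevents an increase at every $x$. The analysis of L-Katyusha uses the expected smoothness inequality $V\le2LD_F(w,x)$. If a rule satisfies it for all pairs, then adding the inequalities for $(x,w)$ and $(w,x)$ shows that $L\ge\mathcal L_\star$.

**Algorithm 3 (secant sampler).** The inputs are a point $w$, a radius $R$ and an integer $J\ge0$. For the scales $s_j=2^{1-j}R$, $0\le j\le J$, compute
$$
\ell_i(w,s)=\frac2{s^2}\max_{\|u\|\le s}D_i(w+u,w),\qquad \hat L_i(w)=\max_j\ell_i(w,s_j),\qquad\hat L(w)=\frac1n\sum_i\hat L_i(w).
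$$
Return $\hat p_i(w)=\hat L_i(w)/(n\hat L(w))$, or the uniform distribution if $\hat L(w)=0$.

For a linear model, $f_i(x)=\phi_i(\langle a_i,x\rangle)$, the maximum is attained at $u=\pm sa_i/\|a_i\|$. The products $\langle a_i,w\rangle$ are already computed for $\nabla F(w)$. Algorithm 3 therefore costs $O(n(J+1))$ scalar loss evaluations and needs none of the $L_i$.

## 3 Convergence analysis

**Assumption 1 (Convexity).** Every $f_i$ is convex and differentiable.

**Assumption 2 (Smoothness).** Every $\nabla f_i$ is Lipschitz, with smallest constant $L_i$.

**Assumption 3 (Strong convexity).** $F$ is $\mu$-strongly convex for some $\mu>0$.

The components have *rank at most $r$* if each $f_i$ is an affine function plus a function of $P_ix$, where $P_i$ is an orthogonal projection of rank $r\ge1$. One can always take $r=d$, and linear models have $r=1$. Let
$$
\Gamma=\min\{r,\ n^{2/3}\}.
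$$

Our first result says that, for a given $w$, a single distribution serves all $x$ at once.

**Theorem 1.** *Under Assumptions 1 and 2, for all $w$, $R$, $J$ and all $x$ with $\|x-w\|\le R$,*
$$
V(\hat p(w);x,w)\le4\hat L(w)D_F(w,x)+s_J^2\hat L(w)^2.\tag{4}
$$
*Moreover,*
$$
\hat L(w)\le\min\{\bar L,\ 56(J+1)\Gamma L_\star(w)\}.\tag{5}
$$

The proof is in Appendix A.1. The oracle gains when different components have large gradient differences at different points. Convexity limits how well such points can be kept apart, because at a suitable random point many components have large differences together. The additive term in (4) decays exponentially in $J$.

In the next two theorems, $R_0\ge\|x^0-x^\star\|$ and $\epsilon\in(0,1/2]$. Given a value $\Lambda$, Algorithm 3 is run with
$$
J=\lceil C\Lambda\rceil,\qquad R=2^{J/2}R_0,\tag{6}
$$
where $C$ is a sufficiently large absolute constant. A random point $x$ is an *$\epsilon$-solution* if $\|x-x^\star\|^2\le\epsilon R_0^2$ with probability at least $1-\epsilon$.

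### 3.1 Convergence analysis of L-SVRG

**Theorem 2.** *Under Assumptions 1–3, let $\Lambda=\log(nL_\star/(\mu\epsilon))$.*

*(a) With oracle sampling and $\eta=1/(7L_\star)$, the iterate $x^T$ of L-SVRG is an $\epsilon$-solution for some*
$$
T=O\big((n+L_\star/\mu)\Lambda\big).
$$

*(b) With the fixed distribution $\hat p(x^\star)$ and $\eta=1/(7L)$, where $L=224(J+1)\Gamma L_\star$, it is an $\epsilon$-solution for some*
$$
T=O\big((n+\Gamma\Lambda L_\star/\mu)\Lambda\big).
$$

The proof is in Appendix A.2. The distribution in (b) works for every starting point within distance $R_0$ of $x^\star$. It depends on $x^\star$, so (b) is an existence statement. The next result removes this dependence by recomputing the distribution at snapshots.

### 3.2 Convergence analysis of L-Katyusha

**Theorem 3.** *Under Assumptions 1–3, let $\Lambda=\log(n\mathcal L_\star/(\mu\epsilon))$. Run L-Katyusha with $p^t=\hat p(w^t)$ and $L=2\min\{\bar L,56(J+1)\Gamma\mathcal L_\star\}$. Then $v^T$ is an $\epsilon$-solution for some*
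$$
T=O\Big(\Big(n+\sqrt{n\min\{\bar L,\Gamma\Lambda\mathcal L_\star\}/\mu}\Big)\Lambda\Big).
$$

The proof is in Appendix A.3. Upper bounds may be used in place of $\bar L$ and $\mathcal L_\star$, including $\infty$ for $\bar L$.

A ridge term $\frac\mu2\|x\|^2$ added to (1) can be differentiated exactly instead of sampled. Apply Algorithm 3 and Theorem 1 to the losses alone, and add $\mu$ to $\bar L$ and $\mathcal L_\star$. The proof is unchanged, because the ridge only increases $D_F$.

For example, let each coordinate vector occur $n/d$ times among the $a_i$. Let the $\phi_i$ be Huber losses of curvature one, whose quadratic intervals are disjoint within each coordinate. Every $L_i$ equals one, so the ridge-regularized bounds of Qian et al. (2021) and Jin et al. (2022) are both $\tilde O(n+\sqrt{n/\mu})$. However, the average loss $F$ is $1/n$-smooth, and $N(x,w)=\|\nabla F(x)-\nabla F(w)\|_1$. Hence $\mathcal L_\star\le d/n$, and Theorem 3 gives $\tilde O(n+\sqrt{d/\mu})$.

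### 3.3 How much dynamic sampling can gain

The factor $n^{2/3}$ in Theorem 2 is necessary.

**Theorem 4.** *There are absolute constants $c,n_0>0$ with the following property. For all $n\ge n_0$ and $\kappa\ge n^2$, there is a problem satisfying Assumptions 1–3 with $L_\star/\mu\le\kappa$ on which the following holds.*

*Let $p$ be any fixed distribution, let $\eta$ be any stepsize with which gradient descent on $F$ converges from every starting point, and let $T\le cn^{2/3}\kappa$. Then there is an $x^0$ with $\|x^0-x^\star\|=1$ for which L-SVRG satisfies*
$$
\mathbb P\big(\|x^T-x^\star\|\ge1/2\big)\ge3/4.
$$

The proof is in Appendix A.4. On this problem the oracle needs $\tilde O(\kappa)$ iterations, while the best fixed distribution needs $\tilde\Theta(n^{2/3}\kappa)$.

Theorem 2 shows that such a separation requires components of high rank. They must also be non-quadratic.

**Theorem 5.** *Under Assumptions 1–3, suppose that every $f_i$ is quadratic. Then there is a distribution $p$ such that*
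$$
V(p;x,w)\le\frac\pi2L_\star M(x,w)=\pi L_\star D_F(w,x)\qquad\text{for all }x,w.
$$
*The constant $\pi/2$ is optimal. If all Hessians have rank at most one, then $p^{IS}$ minimizes $\sup_{x\ne w}V/M$ among fixed distributions, and $L_\star\ge\frac2\pi\bar L$.*

**Corollary 6.** *For a linear model with twice continuously differentiable losses that satisfies Assumptions 1–3,*
$$
\tfrac2\pi\,\tau\le\mathcal L_\star\le\tau,\qquad\text{where }\tau=\sup_x\operatorname{tr}\nabla^2F(x).
$$

Both are proved in Appendix A.5.

Zhao, Lyu and Kolar (2023) attribute the advantage of adaptive sampling to *concept shift*, meaning that the components have different minimizers. For least squares, Theorem 5 shows that concept shift cannot improve the worst-case constant by more than $\pi/2$. For other losses it can help greatly, by moving the regions of high curvature apart, as in the Huber example. Theorem 3 captures this gain up to a logarithm.

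## 4 Conclusion and future directions

For L-SVRG, the worst-case ratio between the complexity with the best fixed distribution and the oracle's guarantee is $n^{2/3}$, up to logarithms. It is at most logarithmic for linear models and constant for quadratics. For linear models, an inexpensive sampler attains the best possible expected smoothness constant up to a logarithm, and it can be accelerated.

These results have limits. The constant $L_\star$ is a worst case over iterates, so the oracle may beat its guarantee on a particular trajectory. Theorem 4 concerns L-SVRG with a constant stepsize, and is not a lower bound for all algorithms. We do not know whether the dependence on $r$ is optimal for $1\ll r\ll n^{2/3}$. Finally, Algorithm 3 maximizes a convex function over a ball, which may be expensive at high rank.

## References

Y. Arjevani and O. Shamir. Dimension-free iteration complexity of finite sum optimization problems. *NeurIPS*, 2016.

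Z. Borsos, A. Krause and K. Y. Levy. Online variance reduction for stochastic optimization. *COLT*, 2018.

P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

A. El Hanchi and D. A. Stephens. Adaptive importance sampling for finite-sum optimization and sampling with decreasing step-sizes. *NeurIPS*, 2020.

M. R. Herman. Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Comment. Math. Helv.*, 58, 1983.

T. S. Jaakkola and M. I. Jordan. Bayesian parameter estimation via variational methods. *Statistics and Computing*, 10, 2000.

Y. Jin, A. Sidford and K. Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. *COLT*, 2022.

D. Kovalev, S. Horváth and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*, 2020.

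B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque*, 11, 1974.

H. Namkoong, A. Sinha, S. Yadlowsky and J. C. Duchi. Adaptive sampling probabilities for non-smooth optimization. *ICML*, 2017.

D. Needell, N. Srebro and R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. *Math. Program.*, 155, 2016.

E. M. Nikishin. Resonance theorems and superlinear operators. *Russian Math. Surveys*, 25, 1970.

G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 49, 2012.

X. Qian, Z. Qu and P. Richtárik. L-SVRG and L-Katyusha with arbitrary sampling. *JMLR*, 22, 2021.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

Z. Shen, H. Qian, T. Zhou and T. Mu. Adaptive variance reducing for stochastic gradient descent. *IJCAI*, 2016.

S. U. Stich, A. Raj and M. Jaggi. Safe adaptive importance sampling. *NeurIPS*, 2017.

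D. Vainsencher, H. Liu and T. Zhang. Local smoothness in variance reduced optimization. *NeurIPS*, 2015.

B. Zhao, B. Lyu and M. Kolar. L-SVRG and L-Katyusha with adaptive sampling. *TMLR*, 2023. arXiv:2201.13387.

P. Zhao and T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. *ICML*, 2015.

## A Proofs of the main theorems

### A.1 Proof of Theorem 1

Fix $w$ and put $h_i(u)=D_i(w+u,w)$. This function is convex and nonnegative, and it satisfies
$$
h_i(0)=0,\qquad\nabla h_i(u)=\delta_i(w+u,w),\qquad h_i(u)\le\langle\nabla h_i(u),u\rangle.\tag{7}
$$

**Step 1: the variance bound.** Let $x=w+u$ with $\|u\|\le R$, and suppose that $g=\nabla h_i(u)\ne0$. Put
$$
D=D_i(w,x)=\langle g,u\rangle-h_i(u)\le R\|g\|.
$$
By convexity, $h_i(sg/\|g\|)\ge s\|g\|-D$ for every $s$.

Let $s$ be the smallest of the scales $s_j$ with $s\|g\|\ge2D$. It exists because $s_0=2R$. Then $s\|g\|/2\le\hat L_is^2/2$, that is, $\|g\|\le s\hat L_i$. Either $s=s_J$, or $s\|g\|<4D$. In both cases,
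$$
\|\delta_i(x,w)\|^2\le4\hat L_iD_i(w,x)+s_J^2\hat L_i^2.
$$
This also holds when $g=0$. Dividing by $n^2\hat p_i$ and summing proves (4).

Smoothness gives $\ell_i(w,s)\le L_i$, so $\hat L\le\bar L$. For the other half of (5), bound the maximum over the $J+1$ scales by their sum. Writing $L=L_\star(w)$, it remains to show that for each $s>0$,
$$
\frac1n\sum_i\ell_i(w,s)\le\min\{56r,\ 8n^{2/3}\}\,L.\tag{8}
$$
Abbreviate $\ell_i=\ell_i(w,s)$. Choose $u_i$ with $\|u_i\|\le s$ and $h_i(u_i)=s^2\ell_i/2$, and put $b_i=\nabla h_i(u_i)$. Convexity gives
$$
h_i(y)\ge s^2\ell_i/2\qquad\text{whenever }\langle b_i,y-u_i\rangle\ge0.\tag{9}
$$

**Step 2: the bound $8n^{2/3}L$.** Let $q=n^{-1/3}/2$. Take independent variables $\xi_j$ that equal zero with probability $1-q$ and are otherwise uniform on $[-1,1]$. Put $X=\sum_j\xi_ju_j$. Then
$$
\mathbb E\|X\|^2\le nqs^2/3=n^{2/3}s^2/6.
$$

Fix $i$ and let $Y=X-\xi_iu_i$. This vector is symmetric, is independent of $\xi_i$, and obeys the same second-moment bound. By Markov's inequality and symmetry, the event
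$$
\|Y\|\le n^{1/3}s,\qquad\langle b_i,Y\rangle\ge0
$$
has probability at least $5/12$. On this event, (9) and (7) give
$$
\frac{s^2\ell_i}2\le h_i(Y+u_i)\le n^{1/3}s\|\nabla h_i(Y)\|+s\int_0^1\|\nabla h_i(Y+tu_i)\|\,dt.
$$
Therefore, on the same event,
$$
\mathbb E\big[\|\nabla h_i(X)\|\,\big|\,Y\big]\ge\frac12\|\nabla h_i(Y)\|+\frac1{4n^{1/3}}\int_0^1\|\nabla h_i(Y+tu_i)\|\,dt\ge\frac{s\ell_i}{8n^{1/3}}.
$$
Take expectations, average over $i$, and use (3):
$$
\frac{5s}{96n^{1/3}}\cdot\frac1n\sum_i\ell_i\le\mathbb EN(w+X,w)\le L\,\mathbb E\|X\|\le\frac{Ln^{1/3}s}{\sqrt6}.
$$
The claim follows because $96/(5\sqrt6)<8$.

**Step 3: the bound $56rL$.** Let $\xi$ be standard Gaussian in $\mathbb R^d$. For $t>0$ define
$$
A(t)=\mathbb EN(w+t\xi,w),\qquad B(t)=\mathbb EM(w+t\xi,w),\qquad a=\sup_{t>0}A(t)/t.
$$
By (3), $a$ is finite. By (2) and Jensen's inequality, $A(t)^2\le LB(t)$.

Let $\varphi_t$ be the density of $\mathcal N(0,t^2I_r)$, and let $t'=t\sqrt{1+1/r}$. For all $y\in\mathbb R^r$,
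$$
\|y\|\frac{\varphi_t(y)}{\varphi_{t'}(y)}=\Big(1+\frac1r\Big)^{r/2}\|y\|\exp\Big(-\frac{\|y\|^2}{2t^2(r+1)}\Big)\le t\sqrt{r+1}.
$$
The function $h_i$ depends only on $y=P_iu$, so $\langle\nabla h_i(u),u\rangle\le\|y\|\|\nabla h_i(y)\|$. Integrate over the range of $P_i$ and average over $i$ to get
$$
B(t)\le t\sqrt{r+1}\,A(t')\le2\sqrt r\,at^2.
$$
It follows that $a^2\le2\sqrt r\,La$. Hence $a\le2\sqrt rL$ and $B(s)\le4rLs^2$.

The set in (9) contains a halfspace at distance $s$ from the origin. The vector $s\xi$ falls in it with probability at least $\mathbb P(\mathcal N(0,1)\ge1)>1/7$. Using (7),
$$
\frac{s^2}{14}\cdot\frac1n\sum_i\ell_i\le\frac1n\sum_i\mathbb Eh_i(s\xi)\le B(s)\le4rLs^2.
$$
This completes the proof of (8). ∎

### A.2 Proof of Theorem 2

We adapt the Lyapunov argument of Kovalev et al. (2020). Write $\mathbb E_t$ for expectation given the state at time $t$.

In case (a), put $U(x)=N(x,x^\star)^2$, $L=L_\star$ and $b=0$. In case (b), put $U(x)=V(\hat p(x^\star);x,x^\star)$ and $b=s_J^2$. Then
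$$
U(x)\le LM(x,x^\star)+L^2b.\tag{10}
$$
In case (a) this is (2). In case (b) it holds for $\|x-x^\star\|\le R$, by Theorem 1 and $D_F(x^\star,x)\le M(x,x^\star)$.

Suppose that (10) applies at $x^t$ and $w^t$. The triangle inequality gives $V(p^t;x^t,w^t)\le2U(x^t)+2U(w^t)$. Also, $\|\nabla F(x^t)\|^2\le U(x^t)$. Thus $g^t$ is unbiased and
$$
\mathbb E_t\|g^t\|^2\le3U(x^t)+2U(w^t).
$$
Let $\Phi^t=\|x^t-x^\star\|^2+4n\eta^2U(w^t)$. Then
$$
\mathbb E_t\Phi^{t+1}\le\|x^t-x^\star\|^2-2\eta M(x^t,x^\star)+7\eta^2U(x^t)+\Big(1-\frac1{2n}\Big)4n\eta^2U(w^t).
$$
Now use (10), $\eta=1/(7L)$ and $M(x,x^\star)\ge\mu\|x-x^\star\|^2$. This gives
$$
\mathbb E_t\Phi^{t+1}\le\alpha\Phi^t+b,\qquad\alpha=\max\Big\{1-\frac\mu{7L},\,1-\frac1{2n}\Big\}.
$$
The recursion holds while $\max_{j\le t}\Phi^j\le R^2$, because the snapshot is one of $x^0,\dots,x^t$.

By (6), $b\le4\cdot2^{-J}R_0^2\le R_0^2$. By (3) and (10), $\Phi^0\le2nR_0^2$. Take $T=\lceil J/(1-\alpha)\rceil$, which has the stated order. Lemma 1 applies with $Y=(Je^\Lambda)^{c_1}$, where $c_1$ is an absolute constant independent of $C$. Its failure probability $10Y^22^{-J}/\epsilon$ is at most $\epsilon$ when $C$ is large. ∎

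### A.3 Proof of Theorem 3

The function $F$ is $L$-smooth, and $L\ge2\hat L(w)$ for all $w$ by (5). Let $\Psi^t$ and $\alpha$ be as in Lemma 2, and put $\Phi^t=2\Psi^t/\mu$.

By the definition of $\Psi^t$ and strong convexity, each of $z^t,v^t,w^t$ is within $\sqrt{\Phi^t}$ of $x^\star$. The same holds for their convex combination $x^t$. So $\Phi^t\le R^2/4$ implies $\|x^t-w^t\|\le R$. In that case (4) and Lemma 2 give
$$
\mathbb E_t\Phi^{t+1}\le\alpha\Phi^t+\frac{Ls_J^2}{8\mu\theta}.
$$
The choice of $\theta$ gives $1/(1-\alpha)=O(n+\sqrt{nL/\mu})$. The quantities $L/\mu$, $1/\theta$ and $\Phi^0/R_0^2$ are bounded by fixed powers of $Je^\Lambda$. Apply Lemma 1 with $T=\lceil J/(1-\alpha)\rceil$, as in Appendix A.2. ∎

### A.4 Proof of Theorem 4

Throughout, $n$ exceeds a large absolute constant. Put
$$
k=n^{2/3},\qquad\mu=\frac6{k\kappa},\qquad m=\lceil8n/\mu^2\rceil+1.
$$

**Step 1: the problem.** Component $i$ will be steep on its own block of variables, but only when that block dominates a common norm $\omega$.

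For $u=(u_1,\dots,u_n)\in(\mathbb R^m)^n$, let $\omega$ be the norm dual to
$$
\|y\|_*=\big(k\|y\|^2+k^2\max_j\|y_j\|^2\big)^{1/2}.
$$
Since $\frac12\|\cdot\|_*^2$ is $k$-strongly convex, its conjugate $W=\omega^2/2$ is $1/k$-smooth. Hence $\|\nabla W\|\le\omega/\sqrt k$.

For $a,b\ge0$ define
$$
\psi(a,b)=\min_{e\ge b}\Big\{\frac{e^2}2+\frac{(a-e)_+^2}2\Big\}=
\begin{cases}b^2/2,&a\le b,\\(b^2+(a-b)^2)/2,&b\le a\le2b,\\a^2/4,&a\ge2b.\end{cases}
$$
This function is convex and at least $b^2/2$. Its partial derivatives are continuous and piecewise linear, with $0\le\psi_a\le a/2$ and $0\le\psi_b\le b$. Also, $\psi_a=0$ when $a\le b$.

Let $S$ be the diagonal matrix whose entries $\sigma_1,\dots,\sigma_m$ are equally spaced from $k^2\mu$ to $1$. For $x=(x_0,x_1,\dots,x_n)\in\mathbb R\times(\mathbb R^m)^n$, put $u_j=S^{1/2}x_j$ and
$$
f_i(x)=\psi(\|u_i\|,\omega(u))+\frac{\|u\|^2}{2k^2}+\frac\mu2x_0^2.
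$$
Each $f_i$ is $\mu$-strongly convex and homogeneous of degree two, so $x^\star=0$. Its gradient is homogeneous of degree one and locally Lipschitz away from the origin, and is therefore Lipschitz. By homogeneity, it suffices to find a nonzero $x^0$ with $\|x^T\|\ge\|x^0\|/2$ with probability at least $3/4$.

**Step 2: the oracle constant.** For $u\ne0$, let $I=\{j:\|u_j\|>\omega(u)\}$. Test the dual norm with $y_j=u_j/\|u_j\|$ for $j\in I$ and $y_j=0$ otherwise. This gives
$$
|I|\,\omega\le\sum_{j\in I}\|u_j\|\le\omega\sqrt{k|I|+k^2}.
$$
Hence $|I|\le2k$, and the sum is at most $2k\omega$. Using $S\preceq I_m$ and $k/n=1/\sqrt k$, we obtain
$$
N(x,0)\le\frac1{2n}\sum_{j\in I}\|u_j\|+\|\nabla W\|+\frac{\|u\|}{k^2}+\mu|x_0|\le\frac{2\omega}{\sqrt k}+\frac{\|u\|}{k^2}+\mu|x_0|.
$$
The final bound also holds for $u=0$. By homogeneity,
$$
M(x,0)=2F(x)\ge\omega^2+\|u\|^2/k^2+\mu x_0^2.
$$
Cauchy–Schwarz now gives $L_\star\le4/k+1/k^2+\mu\le6/k$, so $L_\star/\mu\le\kappa$.

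**Step 3: invariant blocks.** Each $f_j$ is even in every block. Consequently, an iteration started in one block stays in that block.

On block $i\ge1$ we have $\omega=\|u_i\|/\sqrt{k+k^2}$. Hence $f_j(x)=\frac{c_j}2x_i^\top Sx_i$ there, with
$$
c_i=\frac12+\frac1{k^2},\qquad 0<c_j\le\frac2{k^2}\quad(j\ne i).
$$
Their mean $\lambda$ lies in $[1/(2n),1/n]$. Gradient descent converges on this block only if $\eta\lambda<2$. So we may assume $\eta<4n$.

Fix an absolute constant $K>2$ such that $46\sqrt{2/K}\log(1+K)\le1/24$. We prove the theorem for
$$
T\le\frac1{20K\mu}=\frac{k\kappa}{120K}.
$$

**Step 4: the case $\eta\mu T\le1/20$.** Start with $x_0=1$ and all other blocks zero. Until this coordinate leaves $[1/2,3/2]$, the expected length of a step is at most $\frac52\eta\mu$, because $\mathbb E[1/(np_{i_t})]\le1$. By Markov's inequality, it leaves the interval by time $T$ with probability at most $5\eta\mu T\le1/4$.

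**Step 5: the case $\eta\mu T>1/20$.** Now $\eta>K$, and
$$
\nu:=\frac Tn>\frac1{80n^2\mu}=\frac{k\kappa}{480n^2}\ge12\log m.\tag{11}
$$
The last inequality holds for large $n$, uniformly in $\kappa\ge n^2$.

Choose $i$ with $p_i\le1/n$. Start with all $m$ coordinates of block $i$ equal to one and all other blocks zero. Put $\gamma_t=c_{i_t}/(np_{i_t})$. The $l$-th coordinates of $x^t$ and $w^t$ in this block are $P_t(-\eta\sigma_l)$ and $Q_t(-\eta\sigma_l)$, for random polynomials defined by $P_0=Q_0=1$ and
$$
P_{t+1}(s)=P_t(s)+s\big[\gamma_t(P_t(s)-Q_t(s))+\lambda Q_t(s)\big].
$$
Here $Q_{t+1}=P_t$ if the snapshot is refreshed, and $Q_{t+1}=Q_t$ otherwise.

By induction, $Q_t$ and $P_t-Q_t$ have nonnegative coefficients. Thus $|P_T(s)|\le P_T(|s|)$ for complex $s$. We estimate $P_T$ on the positive axis, where no cancellation occurs, and then transfer the estimate to the negative axis.

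Divide the $T$ iterations into epochs, each ending with a refresh except possibly the last. Let $T_e$ be their lengths. For $s\ge0$,
$$
P_t+s\lambda Q_t\le P_{t+1}\le(1+s\gamma_t)P_t+s\lambda Q_t.
$$
Within an epoch, $Q_t$ is constant and is at most the initial value of $P_t$. Iterating these inequalities gives
$$
\sum_{e\text{ completed}}\log\big(1+s\lambda(T_e-1)\big)\le\log P_T(s)\le\sum_{t<T}\log(1+s\gamma_t)+\sum_e\log(1+s\lambda T_e).\tag{12}
$$

The number of refreshes is binomial with mean $\nu$. Before truncation at time $T$, the epoch lengths are independent, and each exceeds $n$ with probability $(1-1/n)^n\ge1/3$. Apply Chebyshev's inequality to the number of refreshes and to the first $\lceil\nu/2\rceil$ lengths. With probability at least $0.95$, there are at most $2\nu$ epochs, and at least $\nu/8$ completed epochs are longer than $n$.

Next, $\mathbb E\gamma_t\le\lambda\le1/n$. The function $p\mapsto p\log(1+K/(np))$ is increasing, so
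$$
\mathbb E\log(1+K\gamma_t)\le\frac{\log(1+K)}n+\frac{2K}{k^2}\le\frac{\log(1+K)+1}n.
$$
By Markov's inequality, with probability at least $0.8$ we have both
$$
\sum_{t<T}\gamma_t\le10\nu\qquad\text{and}\qquad\sum_{t<T}\log(1+K\gamma_t)\le10\nu\big(\log(1+K)+1\big).
$$

All these events hold together with probability at least $3/4$. Assume that they do. Put $s_-=\eta k^2\mu\le24n^{-1/3}$. From (12) and $\log(1+K\lambda T_e)\le\log K+T_e/n$, we obtain
$$
\log P_T(2)\ge\frac\nu{12},\qquad\log P_T(K)\le23\nu\log(1+K),\qquad\log P_T(s_-)\le11s_-\nu\le\frac\nu{100}.\tag{13}
$$

**Step 6: transfer to the negative axis.** Let $H=\max_{0\le s\le K}|P_T(-s)|$, so $H\ge1$. Consider $\zeta\mapsto P_T(K\zeta^2)$ on the right half of the unit disc. Its modulus is at most $H$ on the vertical diameter and at most $P_T(K)$ on the arc.

The two-constants theorem (Ransford, 1995) bounds the logarithm of the modulus at an interior point by the average of the logarithms of these bounds, weighted by harmonic measure. The harmonic measure of the arc at a real point $\zeta$ is $\frac4\pi\arctan\zeta\le2\zeta$. Taking $\zeta=\sqrt{2/K}$ gives
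$$
\log P_T(2)\le\log H+2\sqrt{2/K}\,\log P_T(K).
$$
By (13) and the choice of $K$, we have $\log H\ge\nu/24$. The last bound in (13) then shows that $H$ is attained at some $s^*\in(s_-,K]$.

The points $\eta\sigma_l$ run from $s_-$ to $\eta>K$, with spacing at most $4n/(m-1)\le\mu^2/2\le1/(2T^2)$. Choose the largest one not exceeding $s^*$. Markov's inequality for polynomials of degree at most $T$ (Borwein and Erdélyi, 1995) gives $|P_T'|\le2T^2H/K\le T^2H$ on $[-K,0]$. Hence $|P_T(-\eta\sigma_l)|\ge H/2$. By (11),
$$
\|x^T\|\ge\tfrac12e^{\nu/24}\ge\tfrac12\sqrt m=\tfrac12\|x^0\|.\qquad∎
$$

### A.5 Proofs of Theorem 5 and Corollary 6

Let $H_i=\nabla^2f_i$ and $H=\nabla^2F$. The set $\mathcal X=\{X\succeq0:\operatorname{tr}(HX)=1\}$ is compact and convex. Apply Sion's minimax theorem over strictly positive $p$:
$$
L_{\rm fix}:=\inf_p\sup_{x\ne w}\frac{V(p;x,w)}{M(x,w)}
=\inf_p\max_{X\in\mathcal X}\sum_i\frac{\operatorname{tr}(H_i^2X)}{n^2p_i}
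=\max_{X\in\mathcal X}\Big(\frac1n\sum_i\sqrt{\operatorname{tr}(H_i^2X)}\Big)^2.
$$
The infimum is attained on the closed simplex by lower semicontinuity.

A centered Gaussian vector $G$ satisfies $\mathbb E\|G\|\ge\sqrt{2/\pi}\,(\mathbb E\|G\|^2)^{1/2}$. To see this, normalize the eigenvalues $\lambda_j$ of its covariance to sum to one, and use $(\sum_j\lambda_j\xi_j^2)^{1/2}\ge\sum_j\lambda_j|\xi_j|$. For $u\sim\mathcal N(0,X)$ we therefore have
$$
\sqrt{\frac2\pi}\,\frac1n\sum_i\sqrt{\operatorname{tr}(H_i^2X)}\le\mathbb E\,\frac1n\sum_i\|H_iu\|\le\sqrt{L_\star}\ \mathbb E\sqrt{u^\top Hu}\le\sqrt{L_\star}.
$$
Thus $L_{\rm fix}\le\frac\pi2L_\star$.

If every $H_i$ has rank at most one, then $\operatorname{tr}H=\bar L$ and $\operatorname{tr}H_i^2=L_i^2$. Taking $X=I_d/\bar L$ gives $L_{\rm fix}\ge\bar L$, and $p^{IS}$ attains this value.

For sharpness, let $H_i=a_ia_i^\top$ with the $a_i$ independent and uniform on the unit sphere. Then $L_{\rm fix}=1$. By the uniform law of large numbers, $L_\star\to d\,(\mathbb E|\langle a_1,e_1\rangle|)^2$ almost surely as $n\to\infty$. This limit tends to $2/\pi$ as $d\to\infty$. This proves Theorem 5.

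For the corollary, put $u=x-w$ and $c_i=\int_0^1\phi_i''(\langle a_i,w+tu\rangle)\,dt$. Then $\delta_i(x,w)=c_i\langle a_i,u\rangle a_i$, and Cauchy–Schwarz gives
$$
N(x,w)^2\le\Big(\frac1n\sum_ic_i\|a_i\|^2\Big)M(x,w)\le\tau M(x,w).
$$
Conversely, let $x\to w$ in (2). This shows that $L_\star(w)$ is at least the oracle constant of the quadratic problem with Hessians $\nabla^2f_i(w)$. These have rank at most one, so Theorem 5 gives $L_\star(w)\ge\frac2\pi\operatorname{tr}\nabla^2F(w)$. ∎

## B Auxiliary lemmas

**Lemma 1.** *Let $\Phi^t\ge0$ be an adapted process, and let $0<\alpha<1$, $b\ge0$ and $Y\ge1$. Suppose that $\mathbb E_t\Phi^{t+1}\le\alpha\Phi^t+b$ whenever $\max_{j\le t}\Phi^j\le B:=2^JR_0^2/4$. Suppose also that*
$$
\Phi^0\le YR_0^2,\qquad b\le Y2^{-J}R_0^2,\qquad J/(1-\alpha)\le T\le Y.
$$
*Then $\mathbb P(\Phi^T>\epsilon R_0^2)\le10Y^22^{-J}/\epsilon$ for every $\epsilon\in(0,1]$.*

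*Proof.* Let $S$ be the first time that $\Phi^t>B$. Then $\mathbb E\Phi^{T\wedge S}\le\Phi^0+Tb\le2Y^2R_0^2$, so $\mathbb P(S\le T)\le8Y^22^{-J}$. Next,
$$
\mathbb E[\Phi^{t+1}1_{S>t+1}]\le\alpha\,\mathbb E[\Phi^t1_{S>t}]+b.
$$
Iterating gives $\mathbb E[\Phi^T1_{S>T}]\le e^{-J}\Phi^0+Tb\le2Y^22^{-J}R_0^2$. Markov's inequality finishes the proof. ∎

The next lemma is the recursion of Kovalev et al. (2020). As in Zhao, Lyu and Kolar (2023), we keep the variance explicit. We include a proof because we need it for a general parameter $L$.

**Lemma 2.** *Let $F$ be $L$-smooth and $\mu$-strongly convex, normalized so that $F(x^\star)=0$. In Algorithm 2, put*
$$
Z^t=\frac{L(1+\eta\sigma)}{2\eta}\|z^t-x^\star\|^2,\qquad\Psi^t=Z^t+\frac{F(v^t)}\theta+\frac{n(1+\theta)}{2\theta}F(w^t).
$$
*Then, with $\alpha=\max\{\frac1{1+\eta\sigma},\,1-\frac\theta2,\,1-\frac\theta{n(1+\theta)}\}$,*
$$
\mathbb E_t\Psi^{t+1}\le\alpha\Psi^t+\frac{V(p^t;x^t,w^t)-2LD_F(w^t,x^t)}{4L\theta}.
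$$

*Proof.* We may assume that $V$ is finite. Drop the index $t$, and mark time $t+1$ by a superscript $+$. The update gives $g=\mu(x-z^+)+\frac L\eta(z-z^+)$. Expanding squares,
$$
\langle g,z^+-x^\star\rangle\le\frac\mu2\|x-x^\star\|^2+\frac Z{1+\eta\sigma}-Z^+-\frac L{2\eta}\|z^+-z\|^2.
$$
Smoothness, Young's inequality and $L/(2\eta)=3L\theta/2$ give
$$
\frac{F(v^+)-F(x)}\theta\le\langle g,z^+-z\rangle+\frac L{2\eta}\|z^+-z\|^2+\frac{\|g-\nabla F(x)\|^2}{4L\theta}.
$$
Finally, $z-x=\frac1{2\theta}(x-w)+\frac{1-2\theta}{2\theta}(x-v)$. Together with strong convexity, this gives
$$
\langle\nabla F(x),z-x^\star\rangle\ge\frac\mu2\|x-x^\star\|^2+\frac{F(x)}\theta+\frac{D_F(w,x)-F(w)-(1-2\theta)F(v)}{2\theta}.
$$
Combine the three inequalities and take expectations:
$$
\mathbb E_t\Big[Z^++\frac{F(v^+)}\theta\Big]\le\frac Z{1+\eta\sigma}+\frac{(1-2\theta)F(v)+F(w)}{2\theta}+\frac{V-2LD_F(w,x)}{4L\theta}.
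$$
Adding $\frac{n(1+\theta)}{2\theta}$ times the identity $\mathbb E_tF(w^+)=(1-\frac1n)F(w)+\frac1nF(v)$ proves the claim. ∎
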